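\documentclass[11pt]{article}
\usepackage[a4paper,left=2.6cm,right=2.6cm,top=2.3cm,bottom=2.3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{proposition}{Proposition}[subsection]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{remark}{Remark}[subsection]
\newtheorem{definition}{Definition}[subsection]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill\rule{2.1mm}{2.1mm}\bigskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Shifted Linear Scalarization Proximal Point Method Converging to Pareto Solutions of Quasiconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
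We study the linear scalarization proximal point method of Papa Quiroz, Apolin\'ario, Villacorta and Oliveira for quasiconvex multiobjective minimization. With bounded proximal parameters this method is known to converge to a critical point, which may be dominated. We show that an arbitrarily small deterministic oscillation of the proximal center makes it converge to a Pareto solution, under the usual completeness assumption, whenever the objectives are continuous, quasiconvex and free of plateaus. This class contains all continuous semistrictly quasiconvex functions. The result allows a closed convex constraint, arbitrary proximal parameters and weights, and subproblems solved only to approximate stationarity. For the unshifted method we prove, under a sharp condition on the parameters, that the limit is a Pareto solution unless it is a nonminimizing critical point of a single objective. Neither theorem uses a Lipschitz condition. We also give conditions for finite convergence in the quasiconvex case, and examples showing the role of the hypotheses.

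\medskip
\noindent{\bf Keywords:} Multiobjective minimization, quasiconvex functions, proximal point methods, Pareto solution, Fej\'er convergence, self-contracted sequences.

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
\min\{F(x):x\in C\},
\end{equation}
where $C\subset\R^n$ is closed and convex and the components of $F=(F_1,\dots,F_m)$ are lower semicontinuous quasiconvex functions with values in $\R\cup\{+\infty\}$. Such problems occur in demand theory, where convex preferences have quasiconcave utilities, and in location and fractional programming.

For $C=\R^n$, Papa Quiroz, Apolin\'ario, Villacorta and Oliveira \cite{PAVO} proposed the {\bf SPP} algorithm
\begin{equation}\label{spp}
0\in\hat\partial\Big(\ip{F(\cdot)}{z_k}+\frac{\alpha_k}{2}\|\cdot-x^k\|^2+\delta_{\Omega_k}\Big)(x^{k+1}).
\end{equation}
Here $\hat\partial$ is the Fr\'echet subdifferential, $\alpha_k>0$, $z_k\in\R^m_+$ has norm one, and $\delta_{\Omega_k}$ is the indicator function of $\Omega_k=\{x\in C:F(x)\preceq F(x^k)\}$. Under a completeness assumption they proved that $\{x^k\}$ converges. When $\{\alpha_k\}$ is bounded, they showed that the residuals $\alpha_k(x^k-x^{k+1})$ tend to zero if $F$ is continuous, and that the limit is Pareto critical if $F$ is continuously differentiable. They obtained a weak Pareto solution when $\alpha_k\to0$ and every subproblem is minimized globally.

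A critical point of a quasiconvex problem need not solve it. For $F(x)=x^3$ on $[-1,1]$ the iterates can converge to $0$. Global minimization with $\alpha_k\to0$ avoids this, but a sum of quasiconvex functions need not be quasiconvex, so each step is then a global optimization problem. Our purpose is to reach Pareto solutions while asking only for stationarity in the subproblems.

We keep the subproblem and move its center from $x^k$ to a nearby point $p^k$. The iteration is
\begin{equation}\label{intro}
\alpha_k(p^k-x^{k+1})\in\hat\partial_{\varepsilon_k}\big(\ip{F(\cdot)}{z_k}+\delta_{\Omega_k}\big)(x^{k+1}),
\qquad \sum_k\frac{\varepsilon_k}{\alpha_k}<\infty .
\end{equation}
The shifts $p^k-x^k$ are fixed in advance, do not depend on $F$, alternate in sign and tend to zero.

The following works are closest to ours.
\begin{itemize}
\item Bonnel, Iusem and Svaiter \cite{BIS} introduced the proximal method with the constraint $\Omega_k$ for convex vector problems. For quasiconvex problems, Bento, Cruz Neto and Soubeyran \cite{BCS} obtained Pareto critical limits in the smooth case. Apolin\'ario, Papa Quiroz and Oliveira \cite{APO} obtained Pareto--Clarke critical limits in the locally Lipschitz case, and Papa Quiroz and Cruzado \cite{PC} treated inexact versions.

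\item Bento et al.\ \cite{B18,B24} studied locally Lipschitz objectives without quasiconvexity, using Clarke and limiting subgradients. Their cluster points are Pareto critical, and they are weak Pareto solutions under pseudoconvexity. Regularized problems with directionally Lipschitzian data are considered in \cite{B25}. For gradient methods the known guarantees are similar: stationarity under quasiconvexity, and weak Pareto optimality under pseudoconvexity \cite{MMT}.

\item Kiwiel \cite{Kiwiel}, for one objective, and da Cruz Neto et al.\ \cite{CSFL}, for several, obtained optimal limits for quasiconvex problems by subgradient methods. These methods are supplied with nonzero normals to sublevel sets, which stationarity does not provide at a critical point. Goudou and Munier \cite{GM} studied the gradient flow and the proximal method for one smooth quasiconvex function. As in \cite{Kiwiel,GM}, we exploit a ball contained in a sublevel set.

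\item Daniilidis, David, Durand-Cartagena and Lemenant \cite{DDDL} viewed proximal sequences as successive projections onto sublevel sets, observed that they are self-contracted, and bounded their length. Stepanov and Teplitskaya \cite{ST} extended the length bound to every norm. Their theorem is the one deep result that we use.

\item Perturbing an iteration to avoid unwanted critical points is a well established idea; see Pemantle \cite{Pem} and Jin et al.\ \cite{Jin}. Those results use random noise and a direction of linear instability. Here the shifts are deterministic, and the critical points may be nonsmooth or flat to infinite order.
\end{itemize}

Suppose that the objectives are quasiconvex and continuous at the feasible points, and that the completeness assumption of \cite{PAVO} holds. We prove that the iterates converge to a point $\bar x$ with the following properties.
\begin{enumerate}
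\item[(I)] With the shifts defined in Subsection \ref{sec:sweep}, $\bar x$ is a \emph{Pareto solution}, provided that no objective is constant on an open set at a level above its infimum (Theorem \ref{thm:B}). Nothing is required of $\alpha_k$ and $z_k$, or of the choice of $x^{k+1}$ among the solutions of (\ref{intro}).
\item[(II)] With or without shifts, if $\sum_k z_{k,i}/\alpha_k=\infty$ for every $i$, then either $\bar x$ is a Pareto solution, or $0\in\partial F_i(\bar x)$ for some objective $F_i$ that $\bar x$ does not minimize (Theorem \ref{thm:A}). Here $\partial$ is the limiting subdifferential. If only $\sum_k1/\alpha_k=\infty$, the same alternative holds with weak Pareto solutions.
\end{enumerate}

Statement (I) is the main result. To our knowledge, no earlier proximal method based on stationary points of its subproblems guarantees even a weak Pareto solution for this class, not even for polynomial objectives. Statement (II) concerns the original algorithm. It turns the residual statement of \cite{PAVO} into a property of the limit, and it contains the exact and inexact differentiable theorems of that paper. We do not subsume the theorem of \cite{PAVO} on global minimization, which tolerates plateaus, nor the results of \cite{APO,PC,B18,B24}, whose steps are defined differently.

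Section 2 collects the tools and Section 3 states the assumptions. Section 4 presents the algorithm and proves (II) and (I). Section 5 treats finite convergence, a question raised in \cite{PAVO}. Section 6 contains examples and Section 7 concludes.

\section{Preliminaries}

\subsection{Notation and multiobjective optimization}

The Euclidean norm is $\|\cdot\|$, and $B(y,r)$ is the closed ball with center $y$ and radius $r$. For a proper function $f:\R^n\to\R\cup\{+\infty\}$ we write $A_f$ for the affine hull of $\dom f$. For vectors, $a\preceq b$ means $a_i\le b_i$ for all $i$, and $a\prec b$ means $a_i<b_i$ for all $i$.

\begin{definition}
A point $\bar x\in C$ at which $F$ is finite is a Pareto solution of $(\ref{prob})$ if no $y\in C$ satisfies $F(y)\preceq F(\bar x)$ and $F(y)\ne F(\bar x)$. It is a weak Pareto solution if no $y\in C$ satisfies $F(y)\prec F(\bar x)$.
\end{definition}

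\subsection{Subdifferentials and slope}

For $x\in\dom f$ and $\varepsilon\ge0$, the Fr\'echet $\varepsilon$-subdifferential is
\[
\hat\partial_\varepsilon f(x)=\Big\{g:\ \liminf_{u\to x,\ u\ne x}\frac{f(u)-f(x)-\ip{g}{u-x}}{\|u-x\|}\ge-\varepsilon\Big\},
\]
and $\hat\partial=\hat\partial_0$. The limiting subdifferential $\partial f(x)$ consists of the limits of vectors $g^j\in\hat\partial f(x^j)$ with $x^j\to x$ and $f(x^j)\to f(x)$. We also use the slope and the rate of decrease towards a point $y$:
\[
|\nabla f|(x)=\limsup_{u\to x,\ u\neq x}\frac{\max\{f(x)-f(u),0\}}{\|u-x\|},\qquad
\Delta f(x;y)=\limsup_{t\downarrow0}\frac{f(x)-f(x+t(y-x))}{t}.
\]
The next fact is standard.

\begin{lemma}\label{lem:crit}
Let $f$ be proper and lower semicontinuous. If $x^j\to\bar x\in\dom f$, $f(x^j)\to f(\bar x)$ and $|\nabla f|(x^j)\to0$, then $0\in\partial f(\bar x)$.
\end{lemma}
\begin{proof}
Put $\sigma_j=|\nabla f|(x^j)+1/j$. Then $x^j$ is a local minimizer of $f+\sigma_j\|\cdot-x^j\|$. Fermat's rule and the sum rule with a Lipschitz summand \cite[10.1, 10.10]{RW} give $g^j\in\partial f(x^j)$ with $\|g^j\|\le\sigma_j$. The graph of $\partial f$ is closed under convergence of points and values \cite[8.7]{RW}, so $0\in\partial f(\bar x)$.
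\end{proof}

\subsection{Quasiconvex functions}

A function $f$ is quasiconvex if $f(tx+(1-t)y)\le\max\{f(x),f(y)\}$ for all $x,y$ and $t\in[0,1]$. It is semistrictly quasiconvex if, in addition, the inequality is strict whenever $f(y)<f(x)<+\infty$ and $0<t<1$.

\begin{definition}
A plateau of a proper function $f$ is a nonempty subset of $A_f$, open relative to $A_f$, on which $f$ equals a finite constant larger than $\inf f$. The union of all plateaus of $f$ is denoted by $\mathcal P(f)$.
\end{definition}

Every point of a plateau is a local minimizer that is not global. Hence $\mathcal P(f)=\emptyset$ if $f$ is semistrictly quasiconvex, in particular if it is convex or differentiable and pseudoconvex. Real analytic functions on $\R^n$ have no plateau either.

\begin{lemma}\label{lem:support}
Let $f$ be quasiconvex, $\inf f<f(x)<+\infty$ and $x\notin\overline{\mathcal P(f)}$. Then there is a unit vector $\nu$ parallel to $A_f$ such that $\ip{\nu}{u-x}\le0$ whenever $f(u)\le f(x)$.
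\end{lemma}
\begin{proof}
The sets $T=\{f\le f(x)\}$ and $S=\{f<f(x)\}$ are nonempty convex subsets of $A_f$. By the supporting hyperplane theorem in $A_f$, it suffices to show that $x$ is not interior to $T$ relative to $A_f$. Suppose that it is. Since $x\notin S$, there is a unit vector $\nu'$ parallel to $A_f$ with $\ip{\nu'}{u-x}\le0$ on $S$. For small $\rho>0$ the set
\[
\{u\in A_f:\ \|u-x\|<\rho,\ \ip{\nu'}{u-x}>0\}
\]
lies in $T\setminus S$. It is therefore a plateau with $x$ in its closure, a contradiction.
\end{proof}

The next lemma bounds the decrease of $f$ in all directions by its decrease in one direction.

\begin{lemma}\label{lem:slope}
Let $f$ be quasiconvex, $x\in\dom f$, $y\in A_f$ and $r>0$. If $\beta:=\sup_{B(y,r)\cap A_f}f<f(x)$, then
\[
r\,|\nabla f|(x)\le\Delta f(x;y).
\]
\end{lemma}
\begin{proof}
Quasiconvexity gives $\Delta f(x;y)\ge0$, so we may assume $|\nabla f|(x)>0$. Choose $u^j\to x$ with $f(u^j)<f(x)$ and $(f(x)-f(u^j))/s_j\to|\nabla f|(x)$, where $s_j=\|u^j-x\|$. Put
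\[
y^j=y-\frac{r}{s_j}(u^j-x)\in B(y,r)\cap A_f,\qquad t_j=\frac{s_j}{s_j+r}.
\]
Then $(1-t_j)u^j+t_jy^j=x+t_j(y-x)$. By quasiconvexity,
\[
\frac{f(x)-f(x+t_j(y-x))}{t_j}\ge\min\Big\{(s_j+r)\frac{f(x)-f(u^j)}{s_j},\ \frac{f(x)-\beta}{t_j}\Big\}.
\]
The right-hand side tends to $r|\nabla f|(x)$.
\end{proof}

\subsection{Self-contracted sequences}

\begin{theorem}\label{thm:ST}{\bf (Stepanov and Teplitskaya \cite{ST}, Theorem 3.1)}
For every norm $|\cdot|$ on $\R^N$ there is a constant $K$ with the following property. If $P_0,\dots,P_q\in\R^N$ satisfy $|P_l-P_j|\le|P_k-P_j|$ whenever $k\le l\le j$, then $\sum_{k<q}\|P_{k+1}-P_k\|\le K\|P_q-P_0\|$.
\end{theorem}

The freedom to choose the norm lets us absorb additive errors in one extra coordinate.

\begin{lemma}\label{lem:length}
There is a constant $K_n$ with the following property. If $w^0,\dots,w^q\in\R^n$ and $c_0,\dots,c_{q-1}\ge0$ satisfy
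\[
\|w^{k+1}-w^j\|\le\|w^k-w^j\|+c_k\qquad(0\le k<j\le q),
\]
then $\sum_{k<q}\|w^{k+1}-w^k\|\le K_n\big(\|w^q-w^0\|+\sum_{k<q}c_k\big)$.
\end{lemma}
\begin{proof}
Give $\R^n\times\R$ the norm $|(w,\sigma)|=\|w\|+|\sigma|$. Put $\sigma_k=\sum_{l<k}c_l$ and $P_k=(w^k,\sigma_k)$. For $k<j$,
\[
|P_{k+1}-P_j|=\|w^{k+1}-w^j\|+\sigma_j-\sigma_{k+1}\le\|w^k-w^j\|+\sigma_j-\sigma_k=|P_k-P_j|.
\]
Theorem \ref{thm:ST} applies to $P_0,\dots,P_q$ and gives the claim.
\end{proof}

\section{The Problem}

Let $D=C\cap\dom F_1\cap\dots\cap\dom F_m$ and fix $x^0\in D$. Throughout the paper we assume:
\begin{description}
\item[$\bf(H_1)$] $C$ is closed and convex, and each $F_i:\R^n\to\R\cup\{+\infty\}$ is lower semicontinuous and quasiconvex.
\end{description}
To draw conclusions about optimality we use one of two continuity conditions.
\begin{description}
\item[$\bf(H_2)$] Each $F_i$, as a function on $\R^n$, is continuous at every point of $D$.
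\item[$\bf(H_2')$] $\dom F_i=D$ for all $i$, and the restriction of $F$ to $D$ is continuous.
\end{description}
The first holds for continuous $F:\R^n\to\R^m$ and any $C$. The second covers objectives that are defined only on the feasible set. Finally, we use the completeness assumption of \cite{BIS,PAVO}.
\begin{description}
\item[$\bf(H_3)$] For every sequence $\{a^k\}\subset C$ with $a^0=x^0$ and $F(a^{k+1})\preceq F(a^k)$, there is $a\in C$ with $F(a)\preceq F(a^k)$ for all $k$.
\end{description}
It holds, for instance, if $\{x\in C:F(x)\preceq F(x^0)\}$ is bounded.

\subsection{A model in demand theory}

Consider $m$ continuous utilities $\mu_i$ on a closed convex consumption set $X$, and a compact convex set $C\subset X$ of affordable bundles. Suppose that each preference is convex in the following sense: if $y$ is strictly preferred to $x$, then so is every proper mixture of $x$ and $y$. Then $-\mu_i$ is semistrictly quasiconvex. If $C$ lies in the interior of $X$, extending $-\mu_i$ by $+\infty$ outside $X$ gives objectives satisfying $\bf(H_2)$. In general, extending $-\mu_i|_C$ by $+\infty$ gives objectives satisfying $\bf(H_2')$. In both cases $\bf(H_1)$ and $\bf(H_3)$ hold and there are no plateaus, although the utilities may have many critical points.

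\section{The shifted algorithm}

The data are parameters $\alpha_k>0$, weights $z_k\in\R^m_+$ with $\|z_k\|=1$, tolerances $\varepsilon_k\ge0$, and vectors $\eta^k\in\R^n$ with $\eta^0=0$. We write
\[
\lambda_{k,i}=\frac{z_{k,i}}{\alpha_k},\qquad e_k=\frac{\varepsilon_k}{\alpha_k},
\]
and always assume that
\begin{equation}\label{sum}
\sum_k e_k<\infty,\qquad\sum_k\|\eta^k\|^2<\infty .
\end{equation}

\noindent{\bf SSPP Algorithm}
\begin{description}
\item[Initialization:] Take $x^0\in D$.
\item[Main Step:] Given $x^k$, let $\Omega_k=\{x\in C:F(x)\preceq F(x^k)\}$. Let $\Psi_k$ equal $\ip{F(\cdot)}{z_k}$ on $\Omega_k$ and $+\infty$ elsewhere. Put $p^k=x^k+\eta^{k+1}-\eta^k$ and find $x^{k+1}\in\Omega_k$ such that
\begin{equation}\label{step}
\alpha_k(p^k-x^{k+1})\in\hat\partial_{\varepsilon_k}\Psi_k(x^{k+1}).
\end{equation}
\end{description}
The algorithm does not stop at critical points, since it may have to leave them. For $\eta^k\equiv0$ and $\varepsilon_k\equiv0$, (\ref{step}) is the iteration (\ref{spp}). The inexact step of \cite{PAVO} also implies (\ref{step}) with $\eta^k\equiv0$, because adding a normal of $\Omega_k$ to an $\varepsilon_k$-subgradient of $\ip{F(\cdot)}{z_k}$ gives an $\varepsilon_k$-subgradient of $\Psi_k$. The summability condition imposed there on the normals is not needed here.

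\subsection{Existence of the iterates}

\begin{proposition}
If every $F_i$ is bounded below on $\Omega_0$, then $(\ref{step})$ has a solution at every step.
\end{proposition}
\begin{proof}
The set $\Omega_k\subset\Omega_0$ is closed and contains $x^k$. Hence $\Psi_k+\frac{\alpha_k}{2}\|\cdot-p^k\|^2$ is proper, lower semicontinuous and coercive, and it has a minimizer $x^{k+1}$. By Fermat's rule and the sum rule with a smooth summand \cite[10.1, 8.8]{RW}, $\alpha_k(p^k-x^{k+1})\in\hat\partial\Psi_k(x^{k+1})$.
\end{proof}

From now on $\{x^k\}$ is any infinite sequence generated by the algorithm. Minimality of $x^{k+1}$ in its subproblem is never used.

\subsection{Fej\'er convergence property}

The sets $\Omega_k$ are closed, convex and nested. Put $E=\bigcap_k\Omega_k$, and define
\[
w^k=x^k-\eta^k,\qquad v^k=p^k-x^{k+1}=w^k-w^{k+1},
\]
\[
\gamma_k(y)=\ip{v^k}{x^{k+1}-y}+e_k\|x^{k+1}-y\|.
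\]
We use the convention $0\cdot\infty=0$.

\begin{proposition}\label{prop:gamma}
For all $y\in\Omega_{k+1}$ and all $i$,
\[
0\le\lambda_{k,i}\,\Delta F_i(x^{k+1};y)\le\gamma_k(y).
\]
\end{proposition}
\begin{proof}
Let $x=x^{k+1}$ and $x_t=x+t(y-x)$ for $0<t\le1$. Then $x_t\in\Omega_{k+1}\subset\Omega_k$, so (\ref{step}) gives
\[
\sum_{j=1}^m z_{k,j}\big(F_j(x)-F_j(x_t)\big)=\Psi_k(x)-\Psi_k(x_t)\le t\,\alpha_k\gamma_k(y)+o(t).
\]
Every term of the sum is nonnegative, because $x_t\in\Omega_{k+1}$. Keep the $i$th term, divide by $t\alpha_k$, and let $t\downarrow0$.
\end{proof}

\begin{proposition}\label{prop:fejer}
If $E=\emptyset$, then $\|x^k\|\to\infty$. If $E\neq\emptyset$, as is the case under $\bf(H_3)$, then $\{x^k\}$ and $\{w^k\}$ converge to a point $\bar x\in E$, and
\[
\sum_k\gamma_k(y)<\infty\qquad\text{for every }y\in E.
\]
\end{proposition}
\begin{proof}
Since $x^j\in\Omega_k$ for $j\ge k$, every cluster point of $\{x^k\}$ lies in $E$. This proves the first claim. Now let $y\in E$. We have
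\[
\|w^k-y\|^2=\|w^{k+1}-y\|^2+2\ip{v^k}{x^{k+1}-y}-2\ip{v^k}{\eta^{k+1}}+\|v^k\|^2 .
\]
The last two terms add up to at least $-\|\eta^{k+1}\|^2$. Therefore
\begin{equation}\label{fejer}
\|w^{k+1}-y\|^2+2\gamma_k(y)\le\|w^k-y\|^2+\|\eta^{k+1}\|^2+2e_k\|x^{k+1}-y\|,
\end{equation}
where $\gamma_k(y)\ge0$ by Proposition \ref{prop:gamma}. Summing (\ref{fejer}), we see that $M_N=\max_{k\le N}\|w^k-y\|$ satisfies
\[
M_N^2\le\|x^0-y\|^2+\sum_k\|\eta^k\|^2+2\Big(M_N+\sup_k\|\eta^k\|\Big)\sum_ke_k .
\]
Thus $\{w^k\}$ and $\{x^k\}$ are bounded, and the last two terms in (\ref{fejer}) are summable. It follows that $\sum_k\gamma_k(y)<\infty$ and that $\|w^k-y\|$ converges. As $\eta^k\to0$, the two sequences have a common cluster point $\bar x$, which lies in $E$. Taking $y=\bar x$ shows that both converge to it.
\end{proof}

In the rest of the paper we assume $\bf(H_3)$, which is used only through $E\ne\emptyset$, and we write $\bar x=\lim x^k$ and $A_i=A_{F_i}$. Note that $F(\bar x)\preceq F(x^k)$ for all $k$.

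\begin{definition}
An index $i$ is improvable if there are $y\in E$ and $r>0$ such that
\begin{equation}\label{improv}
\sup_{B(y,r)\cap A_i}F_i<F_i(\bar x).
\end{equation}
\end{definition}

The ball in (\ref{improv}) need not lie in $E$ or in $C$. This is what allows us to treat Pareto solutions, and not only weak ones.

\begin{lemma}\label{lem:improv}
\begin{enumerate}
\item[(a)] Under $\bf(H_2)$, if $\bar x$ is not a Pareto solution, then some index is improvable.
\item[(b)] Under $\bf(H_2)$ or $\bf(H_2')$, if $\bar x$ is not a weak Pareto solution, then every index is improvable.
\end{enumerate}
\end{lemma}
\begin{proof}
Any $y\in C$ with $F(y)\preceq F(\bar x)$ lies in $E\subset D$. Under $\bf(H_2)$, continuity at $y$ gives (\ref{improv}) for small $r$ and every $i$ with $F_i(y)<F_i(\bar x)$. Under $\bf(H_2')$, let $y\in D$ satisfy $F(y)\prec F(\bar x)$. The relative interior of the convex set $D$ is dense in $D$, so by continuity we may take $y$ in it. Then $B(y,r)\cap A_i\subset D$ for small $r$, and continuity gives (\ref{improv}) for all $i$.
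\end{proof}

\subsection{Convergence analysis I: arbitrary shifts}

The results of this subsection hold for every $\{\eta^k\}$ satisfying (\ref{sum}), and so for the original algorithm.

\begin{proposition}\label{prop:slopes}
If $(\ref{improv})$ holds for some $y\in E$ and $r>0$, then
\[
r\sum_k\lambda_{k,i}\,|\nabla F_i|(x^{k+1})\le\sum_k\gamma_k(y)<\infty .
\]
For the iteration $(\ref{spp})$, the right-hand side is at most $\frac12\|x^0-y\|^2$.
\end{proposition}
\begin{proof}
Since $F_i(\bar x)\le F_i(x^{k+1})$, Lemma \ref{lem:slope} gives $r|\nabla F_i|(x^{k+1})\le\Delta F_i(x^{k+1};y)$. Apply Propositions \ref{prop:gamma} and \ref{prop:fejer}. The last claim follows by summing (\ref{fejer}) with $\eta^k=0$ and $e_k=0$.
\end{proof}

\begin{theorem}\label{thm:A}
Assume $\bf(H_1)$, $\bf(H_3)$ and $(\ref{sum})$, and let $J=\{i:\sum_kz_{k,i}/\alpha_k=\infty\}$.
\begin{enumerate}
\item[(a)] Suppose that $\bf(H_2)$ holds and $J=\{1,\dots,m\}$. Then either $\bar x$ is a Pareto solution, or there is an index $i$ with $0\in\partial F_i(\bar x)$ and $F_i(\bar x)>\inf_CF_i$.
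\item[(b)] Suppose that $\bf(H_2)$ or $\bf(H_2')$ holds and $\sum_k1/\alpha_k=\infty$. Then $J\ne\emptyset$, and either $\bar x$ is a weak Pareto solution, or $0\in\partial F_i(\bar x)$ and $F_i(\bar x)>\inf_CF_i$ for every $i\in J$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $i\in J$ be improvable. Then $F_i(\bar x)>\inf_CF_i$, and Proposition \ref{prop:slopes} gives $\liminf_k|\nabla F_i|(x^k)=0$. Either continuity condition gives $F_i(x^k)\to F_i(\bar x)$. Hence $0\in\partial F_i(\bar x)$ by Lemma \ref{lem:crit}. Both alternatives now follow from Lemma \ref{lem:improv}. In (b), $J\ne\emptyset$ because $\sum_iz_{k,i}\ge\|z_k\|=1$.
\end{proof}

\begin{remark}{\rm
Let $F$ be continuously differentiable and $C=\R^n$. Then both alternatives in (b) imply that $\bar x$ is Pareto critical, that is, no direction $d$ has $\ip{\nabla F_i(\bar x)}{d}<0$ for all $i$. This recovers the differentiable theorems of \cite{PAVO}, with $\sum_k1/\alpha_k=\infty$ in place of bounded parameters. If the objectives are also pseudoconvex, the second alternative in (a) is impossible, and under the hypothesis of (a) the limit is a Pareto solution.}
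\end{remark}

\subsection{Convergence analysis II: sweeping shifts}\label{sec:sweep}

Fix any $\theta>0$ and any sequence $\{d^b\}_{b\ge1}$ of unit vectors of which every unit vector is a cluster point. Divide the iteration indices into consecutive blocks
\[
I_b=\{k_b,\dots,k_{b+1}-1\},\qquad k_1=0,\qquad k_{b+1}=k_b+2b^2 .
\]
The \emph{sweeping shifts} are given by
\begin{equation}\label{sweep}
s_b=\frac{\theta}{b^2},\qquad
\eta^k=\begin{cases}0,&k\text{ even},\\ s_bd^b,&k\in I_b\text{ odd}.\end{cases}
\end{equation}
Every $k_b$ is even, so
\[
p^k=x^k+(-1)^ks_bd^b\qquad(k\in I_b).
\]
Moreover $\sum_k\|\eta^k\|^2=\theta^2\pi^2/6$, so (\ref{sweep}) is compatible with (\ref{sum}).

The idea is that the constraint $x^{k+1}\in\Omega_k$ acts as a ratchet. Suppose that $d^b$ points from a dominating point $y$ towards $\bar x$. The constraint resists every shift in this direction, so $w^k$ travels a definite distance during the block. On the other hand, the Fej\'er inequality shows that $w^k$ hardly moves along $d^b$. In the remaining directions there is no shift, so $w^k$ is almost self-contracted and cannot travel far.

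\begin{proposition}\label{prop:main}
Assume $\bf(H_1)$, $\bf(H_3)$ and $\sum_ke_k<\infty$, and let the shifts be given by $(\ref{sweep})$. If $i$ is improvable, then $\bar x\in\overline{\mathcal P(F_i)}$.
\end{proposition}
\begin{proof}
Let $y\in E$ and $r>0$ satisfy (\ref{improv}), and suppose that $\bar x\notin\overline{\mathcal P(F_i)}$. Put $R=\|\bar x-y\|>0$. Choose an infinite set $\mathcal B$ of block indices along which $d^b\to(\bar x-y)/R$. All limits in $b$ below are taken along $\mathcal B$. Define
\[
L_b=\sum_{k\in I_b}\|v^k\|,\qquad
\rho_b=\max_{k_b\le k\le k_{b+1}}\Big\|d^b-\frac{x^k-y}{R}\Big\| .
\]
Since $x^k\to\bar x$, we have $\rho_b\to0$.

\smallskip
\noindent\emph{Step 1: a lower bound for $L_b$.}
For large $k$ we have $x^k\notin\overline{\mathcal P(F_i)}$, and $F_i(y)<F_i(x^k)$ for all $k$. Lemma \ref{lem:support} gives a unit vector $\nu^k$ parallel to $A_i$ such that $\ip{\nu^k}{u-x^k}\le0$ whenever $F_i(u)\le F_i(x^k)$. We may take $u=y+r\nu^k$, by (\ref{improv}), and $u=x^{k+1}$. This gives
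\[
\ip{\nu^k}{x^k-y}\ge r,\qquad \ip{\nu^k}{x^k-x^{k+1}}\ge0 .
\]
Let $b\in\mathcal B$ be so large that these inequalities hold on $I_b$ and $\rho_b\le r/(2R)$. For even $k\in I_b$ we have $v^k=x^k-x^{k+1}+s_bd^b$, and therefore
\[
\|v^k\|\ge\ip{\nu^k}{v^k}\ge s_b\ip{\nu^k}{d^b}\ge s_b\Big(\frac rR-\rho_b\Big)\ge\frac{s_br}{2R}.
\]
The block contains $b^2$ even indices. Hence
\begin{equation}\label{lower}
L_b\ge\frac{\theta r}{2R}\qquad\text{for all large }b\in\mathcal B .
\end{equation}

\smallskip
\noindent\emph{Step 2: the motion along $d^b$.}
For $k\in I_b$ put $a_k=e_k+|\ip{v^k}{d^b}|$. Since $\gamma_k(y)\ge0$, we have
\[
|\ip{v^k}{x^{k+1}-y}|\le\gamma_k(y)+e_k\|x^{k+1}-y\|.
\]
By the definition of $\rho_b$,
\[
a_k\le\Big[e_k+\frac{\gamma_k(y)+e_k\|x^{k+1}-y\|}{R}\Big]+\rho_b\|v^k\| .
\]
The expression in brackets is summable over all $k$, by Proposition \ref{prop:fejer}. Its sum $\tau_b$ over $I_b$ therefore tends to zero, and
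\begin{equation}\label{along}
\sum_{k\in I_b}a_k\le\tau_b+\rho_bL_b .
\end{equation}

\smallskip
\noindent\emph{Step 3: approximate self-contraction within a block.}
Let $k_b\le k<j\le k_{b+1}$, and put $X=\|w^{k+1}-w^j\|$ and $Y=\|w^k-w^j\|$. Since $x^j\in\Omega_{k+1}$, Proposition \ref{prop:gamma} gives $\gamma_k(x^j)\ge0$, that is,
\[
\ip{v^k}{x^j-x^{k+1}}\le e_k\|x^j-x^{k+1}\| .
\]
By (\ref{sweep}), the vectors $x^j-x^{k+1}$ and $w^j-w^{k+1}$ differ by $0$ or $\pm s_bd^b$. Hence
\[
\ip{v^k}{w^j-w^{k+1}}\le e_k(X+s_b)+s_b|\ip{v^k}{d^b}|=e_kX+s_ba_k .
\]
As $w^j-w^k=(w^j-w^{k+1})-v^k$, it follows that $Y^2\ge X^2-2e_kX-2s_ba_k$. Equivalently, $(X-e_k)^2\le Y^2+e_k^2+2s_ba_k$. Thus
\begin{equation}\label{almost}
\|w^{k+1}-w^j\|\le\|w^k-w^j\|+2e_k+\sqrt{2s_ba_k}.
\end{equation}

\smallskip
\noindent\emph{Step 4: an upper bound for $L_b$.}
The block has $2b^2$ indices and $b^2s_b=\theta$. By the Cauchy--Schwarz inequality and (\ref{along}),
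\[
\sum_{k\in I_b}\sqrt{2s_ba_k}\le\Big(4b^2s_b\sum_{k\in I_b}a_k\Big)^{1/2}\le2\sqrt{\theta(\tau_b+\rho_bL_b)} .
\]
By (\ref{almost}), Lemma \ref{lem:length} applies to $w^{k_b},\dots,w^{k_{b+1}}$. It yields
\[
L_b\le K_n\Big(\omega_b+2\sqrt{\theta(\tau_b+\rho_bL_b)}\Big),\qquad
\omega_b:=\|w^{k_{b+1}}-w^{k_b}\|+2\sum_{k\in I_b}e_k .
\]
Here $\omega_b\to0$, because $\{w^k\}$ converges and $\sum_ke_k<\infty$. Dividing by $L_b$, we obtain
\[
1\le K_n\bigg(\frac{\omega_b}{L_b}+2\sqrt{\theta\Big(\frac{\tau_b}{L_b^2}+\frac{\rho_b}{L_b}\Big)}\bigg).
\]
By (\ref{lower}) the right-hand side tends to zero. This contradiction proves the proposition.
\end{proof}

\begin{theorem}\label{thm:B}
Assume $\bf(H_1)$ and $\bf(H_3)$. Let the parameters $\alpha_k>0$ and the weights $z_k$ be arbitrary, let $\sum_k\varepsilon_k/\alpha_k<\infty$, and use the shifts $(\ref{sweep})$. Then every sequence generated by the {\bf SSPP} algorithm converges to a point $\bar x$ with $F(\bar x)\preceq F(x^0)$, and the following hold.
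\begin{enumerate}
\item[(a)] Under $\bf(H_2)$, either $\bar x$ is a Pareto solution, or $\bar x\in\overline{\mathcal P(F_i)}$ for some $i$. In particular, $\bar x$ is a Pareto solution if no objective has a plateau, for example if all are semistrictly quasiconvex.
\item[(b)] Under $\bf(H_2)$ or $\bf(H_2')$, either $\bar x$ is a weak Pareto solution, or $\bar x\in\overline{\mathcal P(F_i)}$ for every $i$. In particular, $\bar x$ is a weak Pareto solution if at least one objective has no plateau.
\end{enumerate}
\end{theorem}
\begin{proof}
Convergence follows from Proposition \ref{prop:fejer}. The alternatives follow from Lemma \ref{lem:improv} and Proposition \ref{prop:main}.
\end{proof}

\section{Finite convergence}

The results of this section hold for all shifts satisfying (\ref{sum}), including zero shifts. We add a local condition at the limit.
\begin{description}
\item[$\bf(H_4)$] There are a neighborhood $U$ of $\bar x$ and constants $M,\sigma>0$ such that each $F_i$ is $M$-Lipschitz on $U$, and $|\nabla F_i|(x)\ge\sigma$ whenever $x\in U$ and $F_i(x)>F_i(\bar x)$.
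\end{description}
By Lemma \ref{lem:crit}, this holds if the objectives are Lipschitz near $\bar x$ and $0\notin\partial F_i(\bar x)$ for all $i$. It also holds for finite convex polyhedral objectives.

\subsection{A rate and a termination criterion}

\begin{theorem}
Assume $\bf(H_1)$, $\bf(H_3)$, $\bf(H_4)$ and $(\ref{sum})$, and put $h_{k,i}=F_i(x^k)-F_i(\bar x)$.
\begin{enumerate}
\item[(a)] For each $i$, $h_{k,i}\sum_{j<k}\lambda_{j,i}\to0$. In particular, $h_{k,i}=o(1/k)$ if $\inf_k\lambda_{k,i}>0$.
\item[(b)] Suppose that $\lambda_{k,i}\ge\lambda>0$ for all $k$ and $i$, and that for some $\tau>0$ the weak sharpness condition
\[
\max_i\big(F_i(x)-F_i(\bar x)\big)\ge\tau\dist(x,E)\qquad(x\in(C\cap U)\setminus E)
\]
holds. Then $F(x^k)=F(\bar x)$ for all large $k$. So if $\bar x$ is a Pareto solution, one is reached in finitely many steps.
\end{enumerate}
\end{theorem}
\begin{proof}
Each sequence $\{h_{k,i}\}_k$ is nonincreasing and tends to zero. Consequently $F(y)\preceq F(\bar x)$ for all $y\in E$. Choose $\rho>0$ with $B(\bar x,2\rho)\subset U$. Let $k$ be so large that $x^{k+1}\in B(\bar x,\rho)$ and $h_{k+1,i}\le M\rho$ for all $i$, and let $y\in E\cap B(\bar x,\rho)$. If $0<r<h_{k+1,i}/M$, then
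\[
\sup_{B(y,r)}F_i\le F_i(\bar x)+Mr<F_i(x^{k+1}).
\]
Lemma \ref{lem:slope} and Proposition \ref{prop:gamma} give $r\sigma\lambda_{k,i}\le\gamma_k(y)$. Letting $r$ increase to $h_{k+1,i}/M$, we get
\begin{equation}\label{gap}
\frac{\sigma}{M}\,\lambda_{k,i}\,h_{k+1,i}\le\gamma_k(y),
\end{equation}
which is also true when $h_{k+1,i}=0$.

For (a), take $y=\bar x$. Then $\sum_j\lambda_{j,i}h_{j+1,i}<\infty$ by Proposition \ref{prop:fejer}. For $k>N$, monotonicity gives
\[
h_{k,i}\sum_{j<k}\lambda_{j,i}\le h_{k,i}\sum_{j<N}\lambda_{j,i}+\sum_{j\ge N}\lambda_{j,i}h_{j+1,i}.
\]
Let $k\to\infty$ and then $N\to\infty$.

For (b), let $y$ be the projection of $x^{k+1}$ onto $E$, which lies in $B(\bar x,\rho)$. Then (\ref{gap}) and weak sharpness give
\[
\frac{\sigma\lambda\tau}{M}\dist(x^{k+1},E)\le\big(\|v^k\|+e_k\big)\dist(x^{k+1},E).
\]
Since $\|v^k\|+e_k\to0$, we have $x^{k+1}\in E$ for large $k$. Hence $F(x^{k+1})=F(\bar x)$.
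\end{proof}

\section{Examples}

In all the examples $\varepsilon_k=0$.

\begin{example}{\rm
\emph{The shifts change the limit.} Let $C=[-1,1]^2$, $F(s,t)=(s^3,t^2)$, $z_k=(1,1)/\sqrt2$, $\alpha_k=6\sqrt2$ and $x^0=(1,1)$. The only Pareto solution is $(-1,0)$. The subproblems are strongly convex, so the iterates are unique. Without shifts they satisfy
\[
s_{k+1}+\tfrac14s_{k+1}^2=s_k,\qquad t_{k+1}=\tfrac67t_k,
\]
and they converge to the dominated point $(0,0)$. Thus the second alternative in Theorem \ref{thm:A}(a) does occur. With the shifts (\ref{sweep}), however small $\theta$ is, they converge to $(-1,0)$ by Theorem \ref{thm:B}.}
\end{example}

\begin{example}{\rm
\emph{The parameter conditions in Theorem \ref{thm:A} are necessary.} Let $C=\R$ and $\eta^k\equiv0$. Suppose that $\Lambda=\sum_k\lambda_{k,i}<\infty$ for some $i$. Take $F_i(x)=|x|$, $F_j=0$ for $j\ne i$, and $x^0>\Lambda$. Then $x^{k+1}=x^k-\lambda_{k,i}$, the limit is positive, and both alternatives in (a) fail. If $\sum_k1/\alpha_k<\infty$, take $F_j(x)=|x|$ for all $j$ and $x^0$ large. The limit is then neither a weak Pareto solution nor a critical point of any objective.}
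\end{example}

\begin{example}{\rm
\emph{No summable sequence of shifts can replace $(\ref{sweep})$.} Let $n=m=1$, $\alpha_k=1$, and suppose that the shifts $\xi_k=\eta^{k+1}-\eta^k$ satisfy $\sum_k|\xi_k|<\infty$. Put $c_k=\sum_{j\ge k}(|\xi_j|+2^{-j})$. Choose a continuous even function $h$, strictly increasing on $[0,\infty)$, with $h(0)=0$ and $h(c_{k+1})=2^{-k}$. Then $F(x)=\int_0^xh$ is continuously differentiable and strictly increasing, and its minimizer on $C=[-1,\infty)$ is $-1$.

Start at $x^0=c_0$. If $x^k\ge c_k$, then $p^k\ge c_{k+1}+h(c_{k+1})$, so the equation $q+h(q)=p^k$ has a root $q\ge c_{k+1}$. The point $x^{k+1}=\min\{q,x^k\}\ge c_{k+1}$ satisfies (\ref{step}). All these iterates are positive, so they do not approach the minimizer.}
\end{example}

\begin{example}{\rm
\emph{Plateaus must be excluded.} Let $C=\R$, $m=1$ and $F(x)=\min\{|x|,1\}$. For any shifts satisfying (\ref{sum}), take $x^0>1+\sup_k|\eta^k|$. Then $x^k=x^0+\eta^k$ satisfies (\ref{step}) and converges to $x^0$, which is not a minimizer.}
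\end{example}

\begin{example}{\rm
\emph{Lower semicontinuity alone is not enough.} Let $C=\R^2$, $m=1$, $\alpha_k=1$, and
\[
F(s,t)=1+t^2\quad(t\ne0),\qquad F(s,0)=\frac{|s|}{1+|s|}.
\]
This function is lower semicontinuous and quasiconvex, it has no plateau, and its only minimizer is $(0,0)$. Fix any shifts satisfying (\ref{sum}) and start at $(1,t_0)$. Let $s_{k+1}=p^k_1$, and let $t_{k+1}$ be the projection of $p^k_2/3$ onto $[-|t_k|,|t_k|]$. This satisfies (\ref{step}) as long as $t_k$ and $t_{k+1}$ are nonzero.

Each $t_k$ is a piecewise affine function of $t_0$ with finitely many pieces and nonzero slopes. So no $t_k$ vanishes, for all but countably many $t_0$. Since $s_k=1+\eta^k_1\to1$, the limit is not the minimizer. Without shifts the limit is $(1,0)$, where every limiting subgradient has first coordinate $1/4$. Hence the continuity assumption cannot be dropped from Theorem \ref{thm:A} or Theorem \ref{thm:B}.}
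\end{example}

\section{Conclusion}

For continuous quasiconvex objectives and suitable parameters, the linear scalarization proximal point method can miss the Pareto set only by converging to a nonminimizing critical point of one objective. An arbitrarily small oscillation of the proximal center leaves plateaus as the only obstruction, and it removes the conditions on the parameters and weights. The subproblems keep their form and need only be solved to approximate stationarity.

Three questions remain. Theorem \ref{thm:B} gives no bound on the time needed to leave a critical point. Its proof relies on finite dimension through Theorem \ref{thm:ST}, so it does not cover Hilbert spaces. Finally, under $\bf(H_2')$ we obtain only weak Pareto solutions, and we have not determined for which feasible sets this can be improved.

\end{document}
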